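# Strong Convergence with Optimal Deterministic Gap Rates for a Variational Inequality over Countably Many Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** An explicit multi-choice splitting algorithm is given for a variational inequality over the common solutions of countably many inclusions $0\in A_ix+B_ix$ in a real Hilbert space. Each $A_i$ is maximal monotone, while each $B_i$ and the operator $G$ of the inequality are monotone and Lipschitz. Given a ball containing a common solution of the inclusions, $n$ parallel rounds of evaluations reduce the restricted gap of the inequality to $O(1/n)$ and the regularized gaps of the inclusions to $O(n^{-2/3})$, uniformly in $i$. The first bound is geometric if $G$ is strongly monotone, and the iterates converge strongly if $G$ is uniformly monotone. In infinite dimension, and for two or more inclusions, the exponents $1$ and $2/3$ are optimal among deterministic methods. For inversely strongly monotone equations, the rate $n^{-2/3}$ also holds for the unregularized gaps. For general monotone Lipschitz equations and merely monotone $G$, the best joint rate of the unregularized gaps is $n^{-1/2}$.

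**Keywords:** monotone inclusions; hierarchical variational inequality; multi-choice algorithm; strong convergence; oracle complexity

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, and strong and weak convergence are written $\to$ and $\rightharpoonup$. For a non-empty closed convex set $C\subset H$, the metric projection is $P_C$. For $G:H\to H$, the set $VI(C,G)$ consists of the points $q\in C$ with

$$\langle Gq,z-q\rangle\ge0,\qquad\forall z\in C.\tag{1}$$

We call $G$ *$\mu$-monotone* if $\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. This is monotonicity for $\mu=0$ and strong monotonicity for $\mu>0$. We call $G$ *uniformly monotone* if the right side can be replaced by $\varphi(\|x-y\|)$, where $\varphi\ge0$ is non-decreasing and positive on $(0,\infty)$. It is *$\theta$-inversely strongly monotone* if the right side can be replaced by $\theta\|Gx-Gy\|^2$ with $\theta>0$. The zero set of an operator $A$ is $N(A)$.

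Our subject is (1) over the solution set of a system of monotone inclusions:

$$\text{find }q\in VI(S,G),\qquad S=\bigcap_{i=1}^\infty N(A_i+B_i).\tag{2}$$

In 2001, Yamada [1] introduced the hybrid steepest descent method for strongly monotone variational inequalities over fixed point sets. In 2021, Wei, Shen and Agarwal [2, Theorem 1] proved strong convergence for (2) with $G=F-\eta f$, where $F$ is linear, bounded and strongly positive and $f$ is a contraction. Each of their iterations solves an implicit equation involving

$$\sum_{i=1}^\infty a_i(I+r_{n,i}A_i)^{-1}(I-r_{n,i}B_i).$$

They assume that the $B_i$ are inversely strongly monotone, that $0\in S$, and that $f$ and $F$ satisfy two further conditions. They give no rate, and they propose weakening the restrictions on $f$ and $F$.

Rates are available in related settings. For one non-expansive mapping, the fixed point residual can be made $O(1/n)$ [3], which is optimal [4]. Barros et al. [5] bound the norm error for finite intersections, and Sulaver [6] does so for countable families. Both require Hölder error bounds, and the rates in [6] depend on the weights given to the mappings.

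Without error bounds, the two levels of (2) are usually measured by gap functions. In 2025, Samadi and Yousefian [7] treated one monotone Lipschitz lower-level variational inequality and a monotone Lipschitz $G$. Their regularized extragradient method gives

$$\text{upper-level gap}=O(n^{b-1}),\qquad\text{lower-level gap}=O(n^{-b}),\qquad0<b<1.\tag{3}$$

See [8] for bounds of this type in Hilbert space, and [9] for diagonal methods when the upper level is a convex minimization. For a general monotone $G$, the joint rate $n^{-1/2}$ given by (3) is the best one known to us.

This paper makes three contributions.

- Theorem 2 proves strong convergence for (2) under weaker hypotheses on the operators than [2]. It also gives the simultaneous rates $n^{-1}$ and $n^{-2/3}$ for countably many inclusions, even when $G$ is merely monotone. The second rate concerns a regularized gap in general, and also the ordinary gap for inversely strongly monotone equations.
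- Theorem 3 and Corollary 1 give matching lower bounds for deterministic methods in infinite dimension.
- Theorem 4 treats the ordinary gap for general monotone Lipschitz equations. There the pair $(n^{-1/2},n^{-1/2})$ in (3) improves to $(n^{-1},n^{-1/2})$, and the joint exponent $1/2$ is optimal.

Several ingredients are classical. The inner steps are those of Tseng [10] and Korpelevich [11], analyzed by averaging as in Nemirovski [12]. Switching between feasibility and optimality steps goes back to Polyak [13], and steps confined to small balls are used for minimization in [14]. Restricted gaps, and the strongly monotone gap with geometric weights, come from Nesterov [15] and Nesterov and Scrimali [16]. Quadratically smoothed gaps appear in [17]. The lower bounds use the resisting oracle of Nemirovski and Yudin [18] and shift operators, as in [4].

The step that removes the trade-off in (3) is to average the centre of a small ball with the point at which an inner run leaves it. Each such step gains a fixed amount in the estimate of the upper-level gap, so $G$ need not be multiplied by a vanishing regularization parameter.

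We use the following facts from [19]. The sum of a maximal monotone operator and an everywhere defined continuous monotone mapping is maximal monotone. A maximal monotone operator has everywhere defined resolvents and a closed convex zero set, and its graph is sequentially closed in the weak $\times$ strong topology. For continuous monotone $G$, a point $q\in C$ solves (1) if and only if $\langle Gz,q-z\rangle\le0$ for all $z\in C$ (Minty's lemma).

Fix $x_0\in H$ and $D>0$, and put

$$X=\{x\in H:\|x-x_0\|\le D\},\qquad\Phi_m(t)=\sum_{j=0}^{m-1}(1+t)^j.$$

**Definition 1.** *Let $M$ be maximal monotone with a zero in $X$. Its ordinary gap and its regularized gap are*

$$\bar g_M(x)=\sup\,\langle v,x-z\rangle,\qquad g_M(x)=\sup\big\{\langle v,x-z\rangle-\|v\|^2\big\},$$

*where both suprema run over all pairs with $v\in Mz$ and $\|z-x_0\|\le3D$.*

Both functions are convex. The substitution $u=z+v$ shows that $g_M$ is a Minty gap of the Yosida approximation $I-(I+M)^{-1}$. Unlike $\bar g_M$, it is always finite, which matters when the operators in (2) have different domains.

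**Lemma 1.** *If $\|x-x_0\|\le2D$, then $\frac14\|x-(I+2M)^{-1}x\|^2\le g_M(x)\le\bar g_M(x)$. For such $x$, each gap vanishes if and only if $x\in N(M)$.*

**Proof.** Let $z=(I+2M)^{-1}x$, $v=(x-z)/2\in Mz$ and $p\in N(M)\cap X$. Since $\langle x-z,z-p\rangle\ge0$, the point $z$ lies in the ball with diameter $[x,p]$. Hence

$$\|z-x_0\|\le\big\|\tfrac{x+p}2-x_0\big\|+\tfrac12\|x-p\|\le3D,$$

and the pair $(z,v)$ gives the first inequality. The second is obvious. If $0\in Mx$, monotonicity gives $\bar g_M(x)\le0$. □

The next two lemmas rest on the identity

$$2\langle u-u',y-z\rangle=\|u-z\|^2-\|u'-z\|^2+\|u'-y\|^2-\|u-y\|^2.\tag{4}$$

**Lemma 2.** *Let $A$ be maximal monotone, $B:H\to H$ monotone, and $r>0$. Suppose that $rB$ is $\frac12$-Lipschitz and $M=r(A+B)$ has a zero in $X$. For $x\in X$ and an integer $K\ge1$, define*

$$u_0=x,\qquad y_j=(I+rA)^{-1}(u_j-rBu_j),\qquad u_{j+1}=y_j+r(Bu_j-By_j),\qquad0\le j<K.\tag{5}$$

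*Then $\|u_j-z\|\le\|x-z\|$ for all $z\in N(M)$ and $j\le K$. If, moreover, $\|u_j-x\|<\tau$ for all $j\le K$, then every $y$ with $\|y-x\|\le5\tau$ satisfies:*

1. $g_M(y)\le16\tau^2+4D\tau/K$;
2. $\bar g_M(y)\le24\tau^2+4D\tau/K$, *if $A=0$ and $M$ is $2$-inversely strongly monotone;*
3. $\bar g_M(y)\le20D\tau$, *if $A=0$.*

**Proof.** We have $v_j:=u_j-u_{j+1}\in My_j$ and $\|u_{j+1}-y_j\|\le\frac12\|u_j-y_j\|$. By (4),

$$2\langle v_j,y_j-z\rangle\le\|u_j-z\|^2-\|u_{j+1}-z\|^2,\qquad z\in H.\tag{6}$$

For $z\in N(M)$ the left side is non-negative, which proves the first assertion.

Now suppose that $\|u_j-x\|<\tau$ for all $j\le K$. Then $\|v_j\|\le2\tau$. From $\|u_{j+1}-y_j\|\le\frac12(\|v_j\|+\|u_{j+1}-y_j\|)$ we get $\|u_{j+1}-y_j\|\le2\tau$. Thus $\|y_j-x\|\le3\tau$ and $\|y-y_j\|\le8\tau$.

Let $v\in Mz$ with $\|z-x_0\|\le3D$. Summing (6) gives

$$2\sum_{j<K}\langle v_j,y_j-z\rangle\le\|x-z\|^2-\|u_K-z\|^2\le2\langle x-u_K,x-z\rangle\le8D\tau.$$

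So $\langle v_j,y_j-z\rangle\le4D\tau/K$ for some $j$. For this $j$,

$$\langle v,y-z\rangle\le8\tau\|v\|+\frac{4D\tau}K-\langle v_j-v,y_j-z\rangle.\tag{7}$$

The last inner product is non-negative, and $8\tau\|v\|-\|v\|^2\le16\tau^2$. This proves item 1. In item 2, that inner product is at least

$$2\|v_j-v\|^2\ge\|v\|^2-2\|v_j\|^2\ge\|v\|^2-8\tau^2,$$

and the same estimate applies. In item 3, take $p\in N(M)\cap X$ and insert $\|v\|\le\frac12\|z-p\|\le2D$ in (7). □

**Lemma 3.** *Let $G$ be $\mu$-monotone and $L$-Lipschitz, with $\mu\ge0$ and $L>0$. For $u\in H$ and $\tau>0$, put*

$$\lambda=\min\Big\{\frac1{2L},\frac{4\tau}{\|Gu\|}\Big\},\qquad y=u-\lambda Gu,\qquad u^+=\frac{u-\lambda Gy+\lambda\mu y}{1+\lambda\mu},\tag{8}$$

*where $4\tau/0=\infty$. Write $E(y,z)=\langle Gy,y-z\rangle-\frac\mu2\|y-z\|^2$. Then $\|y-u\|\le4\tau$ and*

$$(1+\lambda\mu)\|u^+-z\|^2+2\lambda E(y,z)\le\|u-z\|^2,\qquad z\in H.\tag{9}$$

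*If $\lambda<1/(2L)$, then $\|u^+-u\|\ge2\tau$.*

**Proof.** The point $u'=u-\lambda Gy$ satisfies $\|u'-y\|\le\frac12\|u-y\|$. So (4) gives $2\lambda\langle Gy,y-z\rangle\le\|u-z\|^2-\|u'-z\|^2$. By convexity,

$$(1+\lambda\mu)\|u^+-z\|^2\le\|u'-z\|^2+\lambda\mu\|y-z\|^2.$$

Adding the two inequalities proves (9). If $\lambda<1/(2L)$, then $\|y-u\|=4\tau$ and $\|u^+-y\|\le\|u'-y\|\le2\tau$. □

**Definition 2.** *In one round, a method may evaluate $G$ at one point and, for every $i$, evaluate $B_i$ at one point and one resolvent $(I+rA_i)^{-1}$ at one point. The points and the parameters $r$ may differ between operators. The method is deterministic if its queries are functions of the answers from earlier rounds, and its output is a function of all the answers. It may know $x_0$, $D$ and the constants of the problem.*

Thus all inclusions may be consulted in parallel, as they are in [2]. The following lemma is the resisting oracle of [18].

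**Lemma 4.** *Let $\dim H=\infty$, let $V_0\subset\dots\subset V_n$ be subspaces of $\mathbb R^d$, and consider finitely many maps $Y:\mathbb R^d\to\mathbb R^d$ with $Y(V_t)\subset V_{t+1}$ for $t<n$. For each linear isometry $U:\mathbb R^d\to H$, consider an instance in which these maps occur as operators $cI+UYU^*$, with fixed constants $c$, and all other data are independent of $U$. Then for every deterministic method there is $U$ such that the output $x$ after $n$ rounds satisfies $U^*x\in V_n$.*

**Proof.** Define $U$ isometrically on $V_0$. Suppose that $U$ is defined on $V_t$ and the first $t$ rounds have been answered. This determines the queries of round $t+1$. Extend $U$ isometrically to $V_{t+1}$ so that $U(V_{t+1}\cap V_t^\perp)$ is orthogonal to the finitely many points submitted to the operators $cI+UYU^*$ in rounds $1,\dots,t+1$. Answer such a query $p$ of round $t+1$ by $cp+UYp'$, where $p'=(U|_{V_t})^*p\in V_t$.

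After round $n$, extend $U$ to $\mathbb R^d$ so that $U(V_n^\perp)$ is orthogonal to all these queries and to $x$. Then $U^*p=p'$ for every query, so all answers were correct, and $U^*x\in V_n$. □

Monotonicity, inverse strong monotonicity and Lipschitz constants pass from $Y$ to $UYU^*$.

## 2. Strong Convergence Theorems and Their Optimality

The standing assumptions are as follows.

- (a) For each $i\in\mathbb N=\{1,2,\dots\}$, the operator $A_i:H\to2^H$ is maximal monotone.
- (b) Each $B_i:H\to H$ is monotone, and $r_i>0$ is such that $r_iB_i$ is $\frac12$-Lipschitz.
- (c) $G:H\to H$ is $\mu$-monotone and $L$-Lipschitz, where $0\le\mu\le L$ and $L>0$.
- (d) $S\cap X\ne\emptyset$.

Finite systems are included by taking the remaining operators to be zero. Put $M_i=r_i(A_i+B_i)$, $g_i=g_{M_i}$ and $\bar g_i=\bar g_{M_i}$. The gap of the variational inequality is

$$g_0(x)=\sup_{z\in S\cap X}\Big\{\langle Gz,x-z\rangle+\frac\mu2\|x-z\|^2\Big\}.$$

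As usual in two-level problems, $g_0$ can be negative outside $S\cap X$, so it is always considered together with the $g_i$.

**Algorithm 1.** Choose $0<\tau\le D/5$, integers $K,m\ge1$ and a set $\mathcal I\subset\mathbb N$. Put $\ell=\lfloor8D^2/\tau^2\rfloor+1$ and $\pi_0=1$, and start an empty record of weighted points. For $k=0,\dots,\ell-1$, perform the following cycle.

**(A)** For each $i\in\mathcal I$, run (5) with the data $(A_i,B_i,r_i)$ from $x=x_k$. If one of the resulting points $u_j$ has distance at least $\tau$ from $x_k$, let $u$ be any such point, put $\sigma=\pi_k$, and go to (C).

**(B)** Otherwise put $u=x_k$ and $\sigma=\pi_k$. While $\|u-x_k\|<\tau$, compute (8), record $y$ with weight $\omega=\sigma\lambda$, and replace $(u,\sigma)$ by $(u^+,(1+\lambda\mu)\sigma)$. Call the step *full* if $\lambda=1/(2L)$. Stop the whole algorithm as soon as $m$ full steps have been made in total.

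**(C)** Update

$$\begin{cases}\pi_{k+1}=\dfrac{\pi_k+\sigma}2,\qquad c_k=\dfrac{\pi_kx_k+\sigma u}{\pi_k+\sigma},\\[2mm]Q_{k+1}=\Big\{p\in X:\|p-P_Xc_k\|\le\dfrac{\tau^2}{32D\pi_{k+1}}\Big\},\\[2mm]x_{k+1}\in Q_{k+1}\ \text{arbitrary}.\end{cases}\tag{10}$$

The output is the weighted mean $\bar y$ of the recorded points, or $x_0$ if the record is empty.

**Theorem 1.** *Under (a)–(d), Algorithm 1 uses at most $5K\ell+2m$ rounds. Its record is non-empty, $\|\bar y-x_0\|\le D+5\tau$, and*

$$g_0(\bar y)\le\varepsilon_m:=\frac{2LD^2}{\Phi_m(\mu/(4L))},\qquad g_i(\bar y)\le16\tau^2+\frac{4D\tau}K\quad(i\in\mathcal I).$$

*If $i\in\mathcal I$ and $A_i=0$, then $\bar g_i(\bar y)\le20D\tau$. If, in addition, $B_i$ is $\theta_i$-inversely strongly monotone and $r_i\le\theta_i/2$, then $\bar g_i(\bar y)\le24\tau^2+4D\tau/K$.*

**Proof.** There are five steps.

*Step 1. The number of rounds.*

By Lemma 3, a step that is not full ends the loop in (B). So there are at most $m+\ell$ steps (8), each taking two rounds. Each execution of (A) takes at most $3K$ rounds. The total is at most $3K\ell+2(m+\ell)\le5K\ell+2m$.

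*Step 2. An energy estimate.*

Fix $z\in S\cap X$. Let $\Sigma_k$ be the sum of $\omega E(y,z)$ over the points recorded before cycle $k$. We claim that

$$\pi_k\|x_k-z\|^2+\Sigma_k+\frac{k\tau^2}8\le D^2\tag{11}$$

whenever $x_k$ is defined. This is clear for $k=0$.

Let $\Delta$ be the corresponding sum over the points recorded so far in cycle $k$. Whenever $u$ and $\sigma$ are defined in that cycle,

$$\sigma\|u-z\|^2+2\Delta\le\pi_k\|x_k-z\|^2.\tag{12}$$

In case (A), this follows from Lemma 2, with $\Delta=0$. In case (B), it follows by multiplying (9) by the current $\sigma$ and summing over the steps.

On reaching (C), we have $\|u-x_k\|\ge\tau$ and $\sigma\ge\pi_k\ge1$. Therefore

$$\pi_k\|x_k-z\|^2+\sigma\|u-z\|^2=2\pi_{k+1}\|c_k-z\|^2+\frac{\pi_k\sigma}{\pi_k+\sigma}\|u-x_k\|^2\ge2\pi_{k+1}\|c_k-z\|^2+\frac{\tau^2}2.$$

Together with (12), this gives

$$\pi_{k+1}\|c_k-z\|^2+\Delta+\frac{\tau^2}4\le\pi_k\|x_k-z\|^2.$$

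The points $x_{k+1}$, $P_Xc_k$ and $z$ lie in $X$, so

$$\|x_{k+1}-z\|^2\le\|P_Xc_k-z\|^2+4D\|x_{k+1}-P_Xc_k\|\le\|c_k-z\|^2+\frac{\tau^2}{8\pi_{k+1}}.$$

The last two inequalities prove (11) for $k+1$.

*Step 3. Growth of the weights.*

Let $W$ be the current total weight, and $W_k$ its value before cycle $k$. During that cycle, $\sigma=\pi_k+\mu(W-W_k)$. By induction, $\pi_k=1+\mu W_k/2$, and hence $\sigma\ge1+\mu W/2$. A full step therefore replaces $W$ by at least

$$\Big(1+\frac\mu{4L}\Big)W+\frac1{2L}.$$

No step decreases $W$. After $m$ full steps, $W\ge\Phi_m(\mu/(4L))/(2L)=D^2/\varepsilon_m$.

*Step 4. The gap of the variational inequality.*

If all $\ell$ cycles are completed, (11) gives $\Sigma_\ell\le D^2-\ell\tau^2/8<0$. In particular, the record is non-empty. If the algorithm stops during cycle $k$, then (11) and (12) give $\Sigma_k+\Delta\le D^2$, and Step 3 applies. In both cases the final record satisfies

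$$\frac1W\sum\omega E(y,z)\le\varepsilon_m,\qquad\forall z\in S\cap X.\tag{13}$$

By (c), $E(y,z)\ge\langle Gz,y-z\rangle+\frac\mu2\|y-z\|^2$. The right side is convex in $y$, so $g_0(\bar y)\le\varepsilon_m$.

*Step 5. The gaps of the inclusions.*

A point recorded in cycle $k$ lies within $5\tau$ of $x_k\in X$. In that cycle, all points $u_j$ computed in (A) had distance less than $\tau$ from $x_k$. Thus Lemma 2 applies to every recorded point and every $i\in\mathcal I$. Its bounds pass to $\bar y$ by convexity, as does the bound $\|y-x_0\|\le D+5\tau$. □

**Theorem 2.** *Assume (a)–(d). Let $\mathcal I_0\subset\mathcal I_1\subset\cdots$ have union $\mathbb N$. For $s=0,1,\dots$, let $q_s$ be an output of Algorithm 1, started at $x_0$, with*

$$K=2^s,\qquad\tau=\frac D{5K},\qquad m=K^3,\qquad\mathcal I=\mathcal I_s.$$

*(i) The points $q_0,\dots,q_s$ are computed in at most $1200\cdot8^s$ rounds, and*

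$$g_0(q_s)\le\frac{2LD^2}{\Phi_{8^s}(\mu/(4L))},\qquad g_i(q_s)\le\frac{2D^2}{4^s}\quad(i\in\mathcal I_s).\tag{14}$$

*The second bound also holds for $\bar g_i$ if $A_i=0$, $B_i$ is $\theta_i$-inversely strongly monotone and $r_i\le\theta_i/2$.*

*(ii) The sequence $\{q_s\}$ is bounded, and all its weak cluster points belong to $VI(S\cap X,G)$.*

*(iii) If $G$ is uniformly monotone, then $q_s$ converges strongly to the unique point of $VI(S\cap X,G)$. This is the solution of (2) whenever that solution exists and lies in $X$.*

*(iv) If $\mu>0$, then (d) can be replaced by $S\ne\emptyset$ in the following sense: when $q_s$ is computed with the radius $D=s+1$, it converges strongly to the unique solution of (2).*

In particular, take $\mathcal I_s=\mathbb N$ and keep $D$ fixed. The latest output $x$ available after $n\ge1200$ rounds satisfies

$$g_0(x)\le2LD^2\min\Big\{\frac{9600}n,\Big(1+\frac\mu{4L}\Big)^{1-n/9600}\Big\},\qquad\sup_{i\ge1}g_i(x)\le2D^2\Big(\frac{9600}n\Big)^{2/3}.$$

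**Proof.** *Step 1. Proof of (i).*

Here $\ell=200K^2+1$, so stage $s$ takes at most $1007\cdot8^s$ rounds. Summing over the stages gives the stated count. The estimates follow from Theorem 1, because $24\tau^2+4D\tau/K=44D^2/(25K^2)$.

*Step 2. Proof of (ii).*

We have $\|q_s-x_0\|\le(1+2^{-s})D$, so every weak cluster point $p$ lies in $X$. Fix $i$ and put $z_s=(I+2M_i)^{-1}q_s$. Lemma 1 and (14) give $q_s-z_s\to0$. Since $(q_s-z_s)/2\in M_iz_s$, closedness of the graph gives $0\in M_ip$. Hence $p\in S\cap X$.

By (14), $\langle Gz,p-z\rangle\le0$ for all $z\in S\cap X$. Minty's lemma now gives $p\in VI(S\cap X,G)$.

*Step 3. Proof of (iii).*

By (ii), there is $q\in VI(S\cap X,G)$. It is unique by uniform monotonicity, and any solution of (2) lying in $X$ must equal it. Using half of $\langle Gy-Gq,y-q\rangle$ to absorb $\frac\mu2\|y-q\|^2$, we obtain

$$E(y,q)\ge\langle Gq,y-q\rangle+\tfrac12\varphi(\|y-q\|).$$

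Let $\delta_s$ be the weighted mean of $\varphi(\|y-q\|)$ over the record of stage $s$. By (13),

$$0\le\tfrac12\delta_s\le\varepsilon_{8^s}-\langle Gq,q_s-q\rangle.$$

All weak cluster points of $\{q_s\}$ lie in $S\cap X$, so $\liminf_s\langle Gq,q_s-q\rangle\ge0$. Thus $\delta_s\to0$.

Every recorded point satisfies $\|y-q\|\le3D$. Hence, for each $t>0$,

$$\|y-q\|\le t+\frac{3D\,\varphi(\|y-q\|)}{\varphi(t)}.$$

Averaging gives $\|q_s-q\|\le t+3D\delta_s/\varphi(t)$. Let $s\to\infty$ and then $t\to0$.

*Step 4. Proof of (iv).*

The map $P_S(I-\mu L^{-2}G)$ is a contraction, so (2) has a unique solution $q$. For large $s$, the ball of stage $s$ contains $q$. Then (14) holds with $D=s+1$, and both bounds tend to zero. In particular,

$$\frac\mu2\|q_s-q\|^2\le\frac{2L(s+1)^2}{8^s}-\langle Gq,q_s-q\rangle.$$

So $\{q_s\}$ is bounded. As in Step 2, its weak cluster points lie in $S$. The right side therefore has non-positive upper limit, and $q_s\to q$. □

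We next show that the rates in Theorem 2 cannot be improved in the worst case.

**Theorem 3.** *Let $\dim H=\infty$, $x_0=0$, $D,L>0$ and $n\ge1$. Fix a deterministic method, and let $x$ denote its output after $n$ rounds. Each statement below holds on some instance satisfying (a)–(d) in which $A_i=0$, $r_i=1$, the $B_i$ are affine and $2$-inversely strongly monotone, $G$ is affine, and (2) has a solution in $X$.*

*(i) With two non-zero operators $B_1,B_2$ and with $G=LI$,*

$$\max\{g_1(x),g_2(x)\}\ge\frac{D^2}{288\,n^{2/3}}.$$

*(ii) With one non-zero operator $B_1$ and with $\mu=0$,*

$$\max\{g_0(x)/L,\ g_1(x)\}\ge\frac{D^2}{288\,n^{2/3}}.$$

*(iii) With all $B_i=0$ and any prescribed $\mu\in[0,L/2]$,*

$$g_0(x)\ge\frac{LD^2}{8\,\Phi_{n+1}(16\mu/L)}.$$

**Proof.** *Step 1. The instances for (i) and (ii).*

Let $w=\lceil n^{1/3}\rceil$, $d=n+2w$ and $h=D/\sqrt d$. Then $d\le3n$ and $w^3\le8n$. Index the coordinates of $\mathbb R^d$ modulo $d$, and let $(Rz)_j=z_{j-1}$. Put

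$$a=\frac{e_1+\dots+e_w}{\sqrt w},\qquad a'=\frac{e_{d-w+1}+\dots+e_d}{\sqrt w},\qquad z^*=h\sum_{j=1}^de_j,\qquad b=\langle a,z^*\rangle=h\sqrt w.$$

Thus $\|z^*\|=D$ and $b^2\ge D^2/(3n^{2/3})$. Define

$$Y_1z=\tfrac14(z-Rz),\qquad Y_2z=(\langle a,z\rangle-b)a.$$

Since $R$ is orthogonal, $\langle Y_1z,z\rangle=2\|Y_1z\|^2$. The maps $Y_1$ and $\frac12Y_2$ are $2$-inversely strongly monotone, hence $\frac12$-Lipschitz, and both vanish at $z^*$.

In both instances, take $B_1=UY_1U^*$. For (i), take $B_2=\frac12UY_2U^*$ and $G=LI$. For (ii), take $G=LUY_2U^*$. In either case $Uz^*$ solves (2).

The maps $Y_1$ and $Y_2$ send $V_t=\operatorname{span}\{e_1,\dots,e_{w+t}\}$ into $V_{t+1}$ for $t<n$. By Lemma 4, we can choose $U$ so that $\hat x=U^*x\in V_n$. In particular, $\langle a',\hat x\rangle=0$.

*Step 2. The case $\langle a,\hat x\rangle>b/2$.*

Put $z_j=-\frac h6(w-|j|)$ for $|j|\le w$, and let the other coordinates be zero. Then

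$$\|z\|^2\le\frac{h^2w^3}{18}\le D^2,\qquad Y_1z=\frac b{24}(a-a').$$

Testing $g_1$ at $Uz$ gives

$$g_1(x)\ge\langle Y_1z,\hat x\rangle-3\|Y_1z\|^2\ge\frac{b^2}{48}-\frac{b^2}{96}=\frac{b^2}{96}.$$

*Step 3. The case $\langle a,\hat x\rangle\le b/2$.*

Put $z=\frac34z^*$. Then $Y_1z=0$, $Y_2z=-\frac b4a$ and $\langle Y_2z,\hat x-z\rangle\ge b^2/16$. In instance (i), testing at $Uz$ gives $g_2(x)\ge b^2/32-b^2/64=b^2/64$. In instance (ii), $Uz\in S\cap X$, so $g_0(x)\ge Lb^2/16$.

Steps 2 and 3, with the lower bound on $b^2$, prove (i) and (ii).

*Step 4. Proof of (iii).*

Let $d=n+1$ and $\rho=(L-\mu)/(L+\mu)$. Define $R_0e_j=e_{j+1}$ for $j<d$ and $R_0e_d=0$. Put $z^*_j=h\rho^{j-1}$, with $h>0$ chosen so that $\|z^*\|=D$. Take $G=\mu I+UYU^*$, where

$$Yz=\frac{L-\mu}2(z-R_0z)-\frac{L+\mu}2he_1.$$

The map $Y$ is monotone and $(L-\mu)$-Lipschitz, so (c) holds. Moreover,

$$G(Uz)=\frac{L+\mu}2\,U(I-\rho R_0)(z-z^*).$$

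Lemma 4, with $V_t=\operatorname{span}\{e_1,\dots,e_t\}$, gives $U$ such that $(U^*x)_d=0$. Testing at $U(z^*-\frac12z_d^*e_d)\in X$ yields

$$g_0(x)\ge\frac{L+\mu}8(z_d^*)^2=\frac{(L+\mu)D^2}{8\sum_{j=0}^n\rho^{-2j}}.$$

Finally, $\rho^{-2}=1+4L\mu/(L-\mu)^2\le1+16\mu/L$. □

**Corollary 1.** *Let $\dim H=\infty$, $0\le\mu\le L/2$ and $\varepsilon,\delta>0$. Let $n^*$ be the least number of rounds in which a deterministic method can guarantee $g_0\le\varepsilon$ and $\sup_{i\ge1}g_i\le\delta$ on all instances satisfying (a)–(d). Then, up to absolute constant factors,*

$$1+n^*\asymp1+\Big(\frac{D^2}\delta\Big)^{3/2}+\frac L\mu\ln\Big(1+\frac{\mu D^2}\varepsilon\Big).$$

*For $\mu=0$, the last term is read as $LD^2/\varepsilon$.*

**Proof.** By translation, assume $x_0=0$. Denote the last term by $\Lambda$, and recall that $\Phi_m(t)=((1+t)^m-1)/t$ for $t>0$, while $\Phi_m(0)=m$.

For the upper bound, apply Theorem 1 with $\mathcal I=\mathbb N$, $K=\lceil\sqrt{2D^2/\delta}\,\rceil$, $\tau=D/(5K)$ and the least $m$ with $\varepsilon_m\le\varepsilon$. Since $\ln(1+t)\ge t/2$ on $[0,1]$, we have $m\le1+8\Lambda$.

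For the lower bound, Theorem 3(i) gives $n^*+1\ge(D^2/(288\delta))^{3/2}$, and Theorem 3(iii) gives $n^*+2\ge\Lambda/16$. □

The last theorem shows that the exponent $2/3$ is lost if one drops both the regularization of the gap and inverse strong monotonicity.

**Theorem 4.** *Consider instances satisfying (a)–(d) with $\mu=0$ and all $A_i=0$.*

*(i) For every $m\ge1$, Algorithm 1 with $K=1$, $\tau=D/(5\sqrt m)$ and $\mathcal I=\mathbb N$ uses at most $1007m$ rounds and gives*

$$g_0(\bar y)\le\frac{2LD^2}m,\qquad\sup_{i\ge1}\bar g_i(\bar y)\le\frac{4D^2}{\sqrt m}.$$

*(ii) Let $\dim H=\infty$, $x_0=0$ and $n\ge1$. For every deterministic method, there is an instance with one non-zero affine operator $B_1$ and a constant $G$ of norm $LD$ on which the output $x$ after $n$ rounds satisfies*

$$\frac{g_0(x)}L+10\,\bar g_1(x)\ge\frac{D^2}{\sqrt{n+2}}.$$

**Proof.** Part (i) is a case of Theorem 1. For (ii), let $d=n+1$ and define on $\mathbb R^{d+2}$

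$$Zu=u-\sum_{j=1}^du_je_{j+1}+u_{d+2}(2e_{d+1}-e_d).$$

Then $\|Z\|\le2+\sqrt5<5$. With $u_0=0$ and $t=u_{d+1}+u_{d+2}$,

$$\langle Zu,u\rangle=\sum_{j=1}^du_j(u_j-u_{j-1})-u_dt+t^2\ge\tfrac12u_d^2-u_dt+t^2\ge0.$$

Put $h=D/\sqrt{n+2}$ and $z^*=h(e_1+\dots+e_{d+1})$, so that $\|z^*\|=D$ and $Zz^*=he_1$. Define

$$Y_1z=\tfrac1{10}(Zz-he_1),\qquad Y_2z=-LDe_{d+1},$$

and take $B_1=UY_1U^*$, $r_1=1$ and $G=UY_2U^*$. Apply Lemma 4 with $V_j=\operatorname{span}\{e_1,\dots,e_j,e_{d+1}\}$. It gives $U$ such that $\hat x=U^*x$ has $\hat x_d=\hat x_{d+2}=0$.

Testing $g_0$ at $Uz^*\in S\cap X$ gives $g_0(x)\ge LD(h-\hat x_{d+1})$.

Next, let $z=z^*+D(e_{d+2}-e_{d+1})$. Then $\|z\|<3D$, and $Y_1z=\frac D{10}(e_{d+2}+e_{d+1}-e_d)$ is orthogonal to $z$. Testing at $Uz$ gives $\bar g_1(x)\ge D\hat x_{d+1}/10$. Combining the two bounds gives $g_0(x)/L+10\bar g_1(x)\ge Dh$. □

**Remark 1.** *Theorem 2 covers the problem in [2, Theorem 1]. A $\theta_i$-inversely strongly monotone $B_i$ satisfies (b) with $r_i=\theta_i/2$. If $F$ is strongly positive with constant $\xi$ and $f$ is a $\kappa$-contraction, then $G=F-\eta f$ satisfies (c) with $\mu=\xi-\eta\kappa$ whenever $0<\eta\le\xi/\kappa$. In [2], the range is $\eta<\xi/(2\kappa)$. Condition (d) of [2] reads*

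$$\langle Fx-\eta f(x)+f(y)-y,\ x-y\rangle\ge0,\qquad x,y\in H.$$

*Setting $y=x-tu$, dividing by $t$ and letting $t\downarrow0$ shows that $F-\eta f=I-f$. The two variational inequalities of [2] therefore coincide, and the limit in Theorem 2(iv) solves both. We need neither this condition, nor condition (c) of [2], nor $0\in S$, nor linearity of $F$.*

**Remark 2.** *Algorithm 1 is a different scheme from that of [2], and it has no counterpart of the auxiliary projection sequence there. If the sets $\mathcal I_s$ are finite, each $q_s$ requires only finitely many evaluations. Errors and perturbations of the centres $x_{k+1}$, including superposition perturbations, are admissible as long as the result stays in $Q_{k+1}$.*

**Remark 3.** *The lower bounds are worst-case statements, and the instance depends on the method and on $n$. We do not claim optimality for a single inclusion with a strongly monotone $G$, where faster lower-level rates are known [7]. No rate is asserted for the norm error.*

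## 3. Applications

We first consider countably many non-expansive mappings $T_i:H\to H$. Examples are the forward–backward mappings $(I+t_iA_i)^{-1}(I-t_iB_i)$ of [2], with $0<t_i\le2\theta_i$. For a non-expansive $f$, the problem $q=P_Sf(q)$ is the hierarchical fixed point problem of Moudafi and Maingé [20].

**Theorem 5.** *Let $f$ and all $T_i$ be non-expansive, and let the common fixed point set $S$ of the $T_i$ meet $X$. Generate $\{q_s\}$ as in Theorem 2, with the pairs $(0,I-T_i)$ in place of $(A_i,B_i)$ and with $r_i=\frac14$, $G=I-f$, $L=2$, $\mu=0$ and $\mathcal I_s=\mathbb N$. Then, within $1200\cdot8^s$ rounds,*

$$\sup_{z\in S\cap X}\langle z-f(z),q_s-z\rangle\le\frac{4D^2}{8^s},\qquad\sup_{i\ge1}\ \sup_{\|z-x_0\|\le3D}\langle z-T_iz,q_s-z\rangle\le\frac{8D^2}{4^s}.$$

*If $I-f$ is uniformly monotone, in particular if $f$ is a contraction, then $q_s$ converges strongly to the fixed point of $P_{S\cap X}f$.*

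**Proof.** For non-expansive $T$, the mapping $I-T$ is $\frac12$-inversely strongly monotone and $2$-Lipschitz [19]. Apply Theorem 2(i) and (iii), using the bound for $\bar g_i$. □

The capillarity system of [2] can also be treated with non-local terms that are not inversely strongly monotone. Let $\Omega\subset\mathbb R^d$ be a bounded domain, $p_i>1$ and $f_i\in L^2(\Omega)$. Let $\mathcal K_i$ be a bounded linear monotone operator on $L^2(\Omega)$, such as an integral operator with a square-integrable antisymmetric kernel. Consider

$$-\operatorname{div}\Big[\Big(1+\frac{|\nabla u|^{p_i}}{\sqrt{1+|\nabla u|^{2p_i}}}\Big)|\nabla u|^{p_i-2}\nabla u\Big]+\mathcal K_iu=f_i,\qquad i\in\mathbb N,\tag{15}$$

with zero flux on the boundary. We interpret (15) as $0\in\partial\Psi_i(u)+\mathcal K_iu-f_i$ in $L^2(\Omega)$, where

$$\Psi_i(u)=\frac1{p_i}\int_\Omega\Big(|\nabla u|^{p_i}+\sqrt{1+|\nabla u|^{2p_i}}\Big)dx$$

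if $\nabla u\in L^{p_i}(\Omega)^d$, and $\Psi_i(u)=+\infty$ otherwise.

**Theorem 6.** *Suppose that the set $S$ of common solutions of (15) is non-empty, and let $G$ be strongly monotone and Lipschitz on $L^2(\Omega)$. With $A_i=\partial\Psi_i$ and $B_iu=\mathcal K_iu-f_i$, the sequence of Theorem 2(iv) converges in $L^2(\Omega)$ to the unique point of $VI(S,G)$.*

**Proof.** The functional $\Psi_i$ is proper and convex. On its sublevel sets the gradients are bounded in the reflexive space $L^{p_i}(\Omega)^d$, where the defining integral is weakly lower semicontinuous. Hence $\Psi_i$ is lower semicontinuous on $L^2(\Omega)$, and $\partial\Psi_i$ is maximal monotone [19]. Assumption (b) holds with $r_i=1/(2\|\mathcal K_i\|+1)$, so Theorem 2(iv) applies. □

## 4. Conclusions

For monotone Lipschitz $B_i$ and a strongly monotone Lipschitz $G$, an explicit algorithm converges strongly to the solution of (2) whenever the inclusions have a common solution. Given a ball that meets $S$, uniform monotonicity of $G$ suffices for strong convergence to the solution over $S\cap X$. Monotonicity alone gives the rates $n^{-1}$ for the gap of the inequality and $n^{-2/3}$ for the regularized gaps of the inclusions. For $\mu\le L/2$ and infinite-dimensional $H$, Corollary 1 determines the deterministic parallel complexity up to absolute constants. The corresponding questions for randomized methods, and for the total number of individual operator evaluations, are not settled here.
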